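# The Exact Worst-Case Redundancy of Context Tree Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the leading term of the worst-case redundancy of Context Tree Switching. For a tree $\mathcal S$ of depth $d(\mathcal S)$, the bound of Veness, Ng, Hutter and Bowling exceeds the bound for Context Tree Weighting by $[d(\mathcal S)+1]\log n$. We replace $d(\mathcal S)+1$ by an explicit constant $\kappa_D(\mathcal S)$, and prove that this constant is optimal for every tree and every context depth $D$. It is always strictly smaller, and it is governed by the mean context length instead of the maximum. It is below $0.393$ for memoryless sources, and below $3$ for some trees of arbitrarily large depth. We also show that the mean context length is paid almost surely on almost every tree source, so that Context Tree Switching does not attain Rissanen's lower bound.

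## 1 Introduction

Context Tree Switching (CTS) [Veness et al., 2012] is a lossless compression algorithm derived from Context Tree Weighting (CTW) [Willems et al., 1995]. Where CTW averages two models at each node of a context tree, CTS switches between them. This often gives shorter codes in practice, but the known guarantee is weaker. Against a tree with $|\mathcal S|$ leaves, CTW has redundancy $\frac{|\mathcal S|}{2}\log n+O(1)$, which matches the lower bound of Rissanen [1984] to first order. The main theorem for CTS adds $[d(\mathcal S)+1]\log n$, a term of the same order.

This paper settles how much of that term is real. We prove a sharper bound for the unmodified algorithm, and construct data sequences that match its coefficient of $\log n$. The same tools locate the redundancy on typical sequences to within less than $\log n$. They also give the exact coefficient for the per-context switching rate that Veness et al. tried and set aside.

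## 2 Background

We write $\log$ for the base 2 logarithm, $\ln$ for the natural logarithm, $\epsilon$ for the empty string and $l(c)$ for the length of a string $c$. A depth $D\ge1$ is fixed. So is an arbitrary string $x_{1-D:0}$, which precedes the binary data $x_{1:n}$.

### 2.1 Prediction Suffix Trees

A *context*, or node, is a binary string $c$ with $l(c)\le D$. If $l(c)<D$, its children are $0c$ and $1c$. We say that $c'$ is *under* $c$, written $c'\succeq c$, if $c$ is a suffix of $c'$, with equality allowed. The letter $w$ always denotes a context of length $D$. For an array $\mu$ indexed by pairs $(w,a)$ with $a\in\{0,1\}$, put
$$\mu(c,a):=\sum_{w\succeq c}\mu(w,a),\qquad \mu(c):=\mu(c,0)+\mu(c,1).$$

Context $c$ is *visited* at time $t$ if it is a suffix of $x_{1-D:t-1}$. Let $N_t(w,a)$ count the times $j\le t$ at which $w$ is visited and $x_j=a$. Let $\nu_t:=N_t/t$.

A Prediction Suffix Tree (PST) *structure* is a set $\mathcal S$ of contexts, called leaves, such that each $w$ is under exactly one leaf. The set of all structures is $\mathcal C_D$. The proper suffixes of leaves form the set $\tilde{\mathcal S}$ of internal nodes. The depth and the cost of $\mathcal S$ are
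$$d(\mathcal S):=\max_{s\in\mathcal S}l(s),\qquad \Gamma_D(\mathcal S):=|\tilde{\mathcal S}|+|\{s\in\mathcal S:l(s)<D\}|.$$
Given $\theta\in[0,1]^{\mathcal S}$, the source $\Pr(\cdot\mid\mathcal S,\theta)$ emits a 1 with probability $\theta_s$ whenever leaf $s$ is visited.

**Parameter Redundancy.** Consider the symbols seen in context $c$ up to time $t$. Let $\mathrm{ML}^c_t$ be their maximum probability under a Bernoulli source. Let $\mathrm{KT}^c_t$ be their probability under the $\mathrm{Beta}(\frac12,\frac12)$ mixture of Krichevsky and Trofimov [1981]. Put $\gamma(k):=k$ for $0\le k<1$ and $\gamma(k):=\frac12\log k+1$ for $k\ge1$. Willems et al. [1995] show that
$$0\le\log\frac{\mathrm{ML}^c_t}{\mathrm{KT}^c_t}\le\gamma(N_t(c)),\qquad \sum_{s\in\mathcal S}\gamma(N_n(s))\le|\mathcal S|\,\gamma\!\left(\tfrac n{|\mathcal S|}\right).\tag{1}$$
When both counts are positive, Stirling's formula gives
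$$\ln\frac{\mathrm{ML}^c_t}{\mathrm{KT}^c_t}=\frac12\ln\frac{\pi N_t(c)}2+O\!\left(\frac1{\min_aN_t(c,a)}\right).\tag{2}$$

### 2.2 Switching

Let $P_t,Q_t$ be positive sequences with $P_0=Q_0=1$, and let $\beta_t\in[0,1]$. The *switch* between $P$ and $Q$ [Herbster and Warmuth, 1998; van Erven et al., 2007] is $\tau_t:=A_t+B_t$, where $A_1:=P_1/2$, $B_1:=Q_1/2$ and
$$A_{t+1}:=\frac{P_{t+1}}{P_t}\,\frac{A_t+\beta_tB_t}{1+\beta_t},\qquad B_{t+1}:=\frac{Q_{t+1}}{Q_t}\,\frac{B_t+\beta_tA_t}{1+\beta_t}.\tag{3}$$
Thus $\beta_t$ is the odds of changing model after time $t$. Put $\tau_0:=1$ and $H_n:=\sum_{t<n}\ln(1+\beta_t)$. Dropping the cross terms in (3) gives
$$\tau_n\ge\tfrac12e^{-H_n}\max\{P_n,Q_n\}.\tag{4}$$

### 2.3 Context Tree Switching

Let $\beta^c_t:=1/t$ if $c$ is visited at time $t$, and $\beta_t^c:=0$ otherwise. Let $H^c_n$ be the corresponding sum. For $l(c)=D$, set $\mathrm{CTS}^c_t:=\mathrm{KT}^c_t$. For $l(c)<D$, let $\mathrm{CTS}^c_t$ be the switch with odds $\beta^c_t$ between
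$$P_t=\mathrm{KT}^c_t\qquad\text{and}\qquad Q_t=\mathrm{CTS}^{0c}_t\,\mathrm{CTS}^{1c}_t.$$
The coding distribution is $\mathrm{CTS}_D(x_{1:n}):=\mathrm{CTS}^\epsilon_n$. These are the update equations of Veness et al. [2012, Section 3.1], which apply the switching rate $1/(t+1)$ after a visit at time $t$.

**Theorem 1** (Veness et al., 2012, Theorem 3). *For all $x_{1:n}$, $\mathcal S\in\mathcal C_D$ and $\theta\in[0,1]^{\mathcal S}$,*
$$\log\frac{\Pr(x_{1:n}\mid\mathcal S,\theta)}{\mathrm{CTS}_D(x_{1:n})}\le\Gamma_D(\mathcal S)+|\mathcal S|\,\gamma\!\left(\tfrac n{|\mathcal S|}\right)+[d(\mathcal S)+1]\log n.$$

We call the left side the *redundancy* and denote it by $R(x_{1:n};\mathcal S,\theta)$. Arithmetic coding adds at most 2 bits to it. Its maximum over $x_{1:n}$ and $\theta$ is denoted by $R^*_n(\mathcal S)$.

**Discussion.** Theorem 1 is proved by applying (4) at each node of $\mathcal S\cup\tilde{\mathcal S}$. Bellemare et al. [2014] extend the algorithm and its analysis to trees that skip parts of the context. Lhéritier and Cazals [2019] use per-context rates on k-d trees, with a bound that charges $\log 2n$ for each node. Koolen and de Rooij [2013] give bounds that account for many switching paths at once, in order to compare one switching prior with another. We know of no earlier reduction of the coefficient in Theorem 1, and of no matching lower bound.

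The extra term is easy to remove by changing the algorithm. One can average CTS with CTW, or use quickly decreasing rates as in Koolen and de Rooij [2013]. Our results concern CTS itself.

## 3 The Redundancy of Context Tree Switching

Theorem 1 loses in two places. It charges every symbol for the deepest leaf. It also treats the weight that a leaf passes to its children as lost, although the children trail by only $O(\log n)$ bits and return part of that weight.

### 3.1 A Finite Length Bound

The cost of switching with a model that trails by $b$ bits is described by the following function. For $b,h\ge0$, let
$$\varphi(b,h):=\min_{0\le q\le1}\Big\{qb+\big(1-2\sqrt{q(1-q)}\big)h\Big\}=\frac b2+h-\sqrt{\frac{b^2}4+h^2}.\tag{5}$$
The equality follows on substituting $q=(1-\cos\psi)/2$. The function $\varphi$ is concave, Lipschitz, nondecreasing in each argument and positively homogeneous. Also $0\le\varphi(b,h)\le h$, and the second inequality is strict when $h>0$.

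**Lemma 1.** *If $b\ge0$, $-\log P_n\le L$ and $-\log Q_n\le L+b$, then*
$$-\log\tau_n\le L+\varphi(b,H_n\log e)+1+\frac{\log e}2\sum_{t<n}\beta_t^2.$$

*Proof.* See Appendix A.

The proof compares the switch with a fixed average of the two losses, a familiar device for Fixed Share [Cesa-Bianchi et al., 2012]. The factor $1-2\sqrt{q(1-q)}$ is the rate function of Donsker and Varadhan [1975] for a symmetric two-state chain. We now apply the lemma recursively under each leaf.

**Definition 1.** Let $p$ be a distribution on the contexts of length $D$, and put $p(c):=\sum_{w\succeq c}p(w)$. Set $\lambda_c(p):=0$ if $l(c)=D$, and otherwise
$$\lambda_c(p):=\varphi\big(\tfrac12+\lambda_{0c}(p)+\lambda_{1c}(p),\;p(c)\big).$$
The *mean context length* and the *switching cost* of $\mathcal S$ are
$$\ell_{\mathcal S}(p):=\sum_{s\in\mathcal S}p(s)\,l(s)=\sum_{c\in\tilde{\mathcal S}}p(c),\qquad F_{\mathcal S}(p):=\ell_{\mathcal S}(p)+\sum_{s\in\mathcal S}\lambda_s(p).$$

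The properties of $\varphi$ show that $F_{\mathcal S}$ is concave and Lipschitz, and that
$$\ell_{\mathcal S}(p)\le F_{\mathcal S}(p)<\ell_{\mathcal S}(p)+1\le d(\mathcal S)+1.\tag{6}$$
For $n\ge2$, define $\hat p_n(c):=H^c_n/\ln n$. This is a distribution, because $\sum_{t<n}\ln(1+1/t)=\ln n$.

**Theorem 2.** *For all $n\ge2$, $x_{1:n}$, $\mathcal S\in\mathcal C_D$ and $\theta\in[0,1]^{\mathcal S}$,*
$$R(x_{1:n};\mathcal S,\theta)\le\Gamma_D(\mathcal S)+|\mathcal S|\,\gamma\!\left(\tfrac n{|\mathcal S|}\right)+\min\Big\{F_{\mathcal S}(\hat p_n)\log n+10,\;[\ell_{\mathcal S}(\hat p_n)+1]\log n\Big\}.$$

*Proof.* See Appendix B.

By (6), this bound is never larger than that of Theorem 1.

### 3.2 The Optimal Coefficient

It remains to find which values of $\hat p_n$ can occur on a sequence of large redundancy.

A *flow* is a distribution $\mu$ on the pairs $(w,a)$ under which the first $D$ and the last $D$ symbols of $wa$ have the same law. We evaluate $\ell_{\mathcal S}$ and $F_{\mathcal S}$ on a flow through its marginal $\mu(w)$. Let $\Pi_{\mathcal S}$ be the set of flows satisfying
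$$\mu(w,1)\,\mu(s)=\mu(s,1)\,\mu(w)\qquad\text{for all }s\in\mathcal S,\ w\succeq s.\tag{7}$$
These are exactly the stationary laws of the PSTs with structure $\mathcal S$.

A *fork* is an internal node whose children are both leaves. An *orientation* $\sigma$ gives each fork $c$ a sign $\sigma_c\in\{-1,1\}$. If there are no forks, there is one empty orientation. Put
$$\Delta_c(\mu):=\mu(1c,1)\,\mu(0c,0)-\mu(1c,0)\,\mu(0c,1).$$
For a stationary law with parameter $\theta$, this equals $\mu(0c)\mu(1c)(\theta_{1c}-\theta_{0c})$.

**Definition 2.** Let $\Pi^\sigma_{\mathcal S}$ be the set of $\mu\in\Pi_{\mathcal S}$ with $\sigma_c\Delta_c(\mu)\ge0$ at every fork. Writing conv for the convex hull, define
$$\kappa_D(\mathcal S):=\max_\sigma\ \max_{\mu\in\operatorname{conv}\Pi^\sigma_{\mathcal S}}F_{\mathcal S}(\mu).$$

Each $\Pi^\sigma_{\mathcal S}$ is compact and contains the uniform flow, so the maxima exist. Let $\bar d(\mathcal S):=\max_{\mu\in\Pi_{\mathcal S}}\ell_{\mathcal S}(\mu)$. Since $\ell_{\mathcal S}$ is linear, (6) gives
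$$\bar d(\mathcal S)\le\kappa_D(\mathcal S)<\bar d(\mathcal S)+1\le d(\mathcal S)+1.\tag{8}$$
Our main result is the following.

**Theorem 3.** *For every $D\ge1$ and $\mathcal S\in\mathcal C_D$, as $n\to\infty$,*
$$-o(\log n)\;\le\;R^*_n(\mathcal S)-\Big(\frac{|\mathcal S|}2+\kappa_D(\mathcal S)\Big)\log n\;\le\;O(\log\log n).$$
*The error terms may depend on $D$.*

*Proof.* See Appendix C for the upper bound, and Appendices D and E for the lower bound.

The form of Definition 2 has an informal explanation. A hard sequence must resemble a PST with structure $\mathcal S$ at all times, since otherwise CTS profits from a deeper tree. Its parameters may drift slowly in $\ln t$, which produces the convex hull. They may not exchange order at a fork, since CTS would profit by merging the two leaves for a while.

### 3.3 Typical Sequences

The mean context length is also paid on data drawn from the source. For $\theta\in(0,1)^{\mathcal S}$, let $\mu^\theta$ be the unique stationary flow.

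**Theorem 4.** *Let the data be generated by $(\mathcal S,\theta)$. For every $\theta\in(0,1)^{\mathcal S}$, almost surely*
$$\limsup_{n\to\infty}\frac{R(x_{1:n};\mathcal S,\theta)}{\log n}\le\frac{|\mathcal S|}2+F_{\mathcal S}(\mu^\theta).$$
*For Lebesgue almost every $\theta$, almost surely*
$$\liminf_{n\to\infty}\frac{R(x_{1:n};\mathcal S,\theta)}{\log n}\ge\frac{|\mathcal S|}2+\ell_{\mathcal S}(\mu^\theta).$$

*Proof.* See Appendix F.

The two coefficients differ by less than 1. If $\mathcal S\ne\{\epsilon\}$ then $\ell_{\mathcal S}\ge1$, so CTS exceeds Rissanen's coefficient $|\mathcal S|/2$ by at least 1.

### 3.4 The Per-Context Switching Rate

Veness et al. first tried a rate that decays with the number of visits to each context, and could not obtain a competitive bound for it. In our notation this variant uses $\beta^c_t=1/N_t(c)$ at visits. The next result explains the difficulty.

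**Theorem 5.** *Let $f_0:=0$ and $f_{k+1}:=\varphi(\frac12+2f_k,1)$. With the per-context rate,*
$$\lim_{n\to\infty}\frac{R^*_n(\mathcal S)}{\log n}=\frac{|\mathcal S|}2+(|\mathcal S|-1)+\sum_{s\in\mathcal S}f_{D-l(s)}.$$

*Proof.* See Appendix G.

The sequence $f_k$ increases to $\frac12$, the only nonnegative fixed point of its recursion. The coefficient therefore tends to $2|\mathcal S|-1$ as $D$ grows, which for large trees is nearly four times that of CTW.

## 4 Examples

**Markov Sources.** Let $\mathcal S=\{0,1\}^d$. Then $F_{\mathcal S}$ is unchanged when the two subtrees of any node are exchanged. These exchanges generate a group that is transitive on the contexts of length $D$. By concavity, the uniform distribution maximizes $F_{\mathcal S}$ among all distributions. Writing $E_k$ for $2^k$ times the value of $\lambda_c$ at depth $k$ under this distribution, we get
$$\kappa_D(\mathcal S)=d+E_d,\qquad E_D=0,\qquad E_k=\varphi(2^{k-1}+E_{k+1},1).$$
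In this case Theorem 2 gives the optimal coefficient at every length, with an additive constant of 10 that does not depend on $D$.

| Order $d$ | Theorem 1 | $D=d+1$ | $D=d+2$ | $D=48$ |
|---|---|---|---|---|
| 0 | 1 | 0.219 | 0.348 | 0.391 |
| 1 | 2 | 1.382 | 1.517 | 1.534 |
| 2 | 3 | 2.586 | 2.676 | 2.680 |
| 3 | 4 | 3.764 | 3.803 | 3.803 |

*Table 1: The coefficient $d+1$ and the optimal coefficient $\kappa_D(\{0,1\}^d)$, rounded.*

The entry $0.219$ is $(5-\sqrt{17})/4$. Starting the recursion from $E_3\le1$ shows that $\kappa_D(\{\epsilon\})<0.393$ for all $D$.

**Deep Trees.** For $2\le d\le D$, let $\mathcal S$ have internal nodes $\epsilon,1,01,\dots,0^{d-2}1$. This tree has depth $d$ and $d+1$ leaves. Under a stationary law, $\mu(0^k1)$ is the probability that the first 1 occurs in position $k+1$. These events are disjoint, so $\bar d(\mathcal S)\le2$ and $\kappa_D(\mathcal S)<3$ by (8). The full coefficient of $\log n$ falls from $\frac32|\mathcal S|$ in Theorem 1 to less than $\frac12|\mathcal S|+3$.

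## 5 Conclusion

This paper has identified the coefficient of $\log n$ in the worst-case redundancy of CTS, for every tree and every context depth. An internal node costs its visit frequency, and a leaf costs a smaller amount given by an explicit recursion.

Two questions remain. Theorem 4 places the almost sure coefficient in an interval of length less than 1, but does not determine it. The second order term in Theorem 3 is also unknown.

## Appendix A. Proof of Lemma 1

Fix $q\in[0,1]$ and define
$$\Phi_t:=(1-q)\ln(A_t/P_t)+q\ln(B_t/Q_t),$$
so that $\Phi_1=-\ln2$. For a given $t$, write $\beta=\beta_t$, $y=\beta B_t/A_t$ and $z=\beta A_t/B_t$. By (3),
$$\Phi_{t+1}-\Phi_t=(1-q)\ln(1+y)+q\ln(1+z)-\ln(1+\beta).$$

We have $\ln(1+y)\ge y':=2y/(2+y)$, and likewise $\ln(1+z)\ge z':=2z/(2+z)$. Since $yz=\beta^2$,
$$\Big(y'+\frac{\beta^2}2\Big)\Big(z'+\frac{\beta^2}2\Big)\ge y'z'+\frac{\beta^2}2(y'+z')=\beta^2\,\frac{4+2y+2z+2yz}{4+2y+2z+yz}\ge\beta^2.$$
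The inequality of arithmetic and geometric means now gives
$$(1-q)y'+qz'+\beta^2/2\ge2\sqrt{q(1-q)}\,\beta.$$
Using $\beta\ge\ln(1+\beta)$, we obtain
$$\Phi_{t+1}-\Phi_t\ge-\big(1-2\sqrt{q(1-q)}\big)\ln(1+\beta_t)-\beta_t^2/2.$$

Sum over $t<n$ and use $\ln\tau_n\ge(1-q)\ln A_n+q\ln B_n$. This yields
$$-\ln\tau_n\le-(1-q)\ln P_n-q\ln Q_n+\big(1-2\sqrt{q(1-q)}\big)H_n+\ln2+\tfrac12\sum_{t<n}\beta_t^2.$$
Converting to bits and minimizing over $q$ proves the lemma. ∎

## Appendix B. Proof of Theorem 2

Write $p=\hat p_n$ and $\lambda_c=\lambda_c(p)$. Put
$$\Lambda:=\log n+8.4,\qquad\omega_c:=\frac{\log e}2\sum_{t<n}(\beta^c_t)^2.$$
Then $\omega_{0c}+\omega_{1c}=\omega_c\le\frac{\pi^2}{12}\log e<1.2$.

Fix a leaf $s$ and let $g:=\gamma(N_n(s))$. We show by induction from depth $D$ that, for all $c\succeq s$,
$$\log\frac{\mathrm{ML}^c_n}{\mathrm{CTS}^c_n}\le g+\mathbb I[l(c)<D]+\omega_c+\lambda_c\Lambda.\tag{9}$$

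At depth $D$ this follows from (1). At a shallower node, put $L:=g-\log\mathrm{ML}^c_n$, so that $-\log P_n\le L$ by (1). We have $\mathrm{ML}^{0c}_n\mathrm{ML}^{1c}_n\ge\mathrm{ML}^c_n$ and $g+2+\omega_c\le\Lambda/2$. The induction hypothesis therefore gives
$$-\log Q_n\le L+g+2+\omega_c+(\lambda_{0c}+\lambda_{1c})\Lambda\le L+(\tfrac12+\lambda_{0c}+\lambda_{1c})\Lambda.$$
Also $H^c_n\log e=p(c)\log n\le p(c)\Lambda$. Lemma 1, with the monotonicity and homogeneity of $\varphi$, proves (9).

Applying (4) at every internal node gives
$$-\log\mathrm{CTS}^\epsilon_n\le|\tilde{\mathcal S}|+\ell_{\mathcal S}(p)\log n-\sum_{s\in\mathcal S}\log\mathrm{CTS}^s_n.$$
Now insert (9) with $c=s$, and use (1) and $\Pr(x_{1:n}\mid\mathcal S,\theta)\le\prod_s\mathrm{ML}^s_n$. The indicators and $|\tilde{\mathcal S}|$ add up to $\Gamma_D(\mathcal S)$. The remaining constant is $\omega_\epsilon+8.4\sum_s\lambda_s<10$. This proves the first bound in the minimum.

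For the second, use (4) and (1) in place of (9) at each leaf with $l(s)<D$. Such a leaf then costs at most $g+1+p(s)\log n$ bits. ∎

## Appendix C. Proof of the Upper Bound in Theorem 3

Constants in this appendix depend only on $D$. Define
$$R^c_t:=\ln\frac{\prod_{s\in\mathcal S,\,s\succeq c}\mathrm{ML}^s_t}{\mathrm{CTS}^c_t},\qquad U^s_t:=\ln\frac{\prod_{w\succeq s}\mathrm{ML}^w_t}{\mathrm{ML}^s_t},\qquad G^c_t:=\ln\frac{\mathrm{ML}^{0c}_t\mathrm{ML}^{1c}_t}{\mathrm{ML}^c_t},$$
for $c\in\mathcal S\cup\tilde{\mathcal S}$, for $s\in\mathcal S$ and for $l(c)<D$ respectively. Both $U$ and $G$ are nonnegative.

We may assume that $R^\epsilon_n\ge0$, since otherwise the redundancy is negative. By Theorem 2 and the Lipschitz property of $F_{\mathcal S}$, it suffices to show that $\hat p_n$ is within $O(\ln\ln n/\ln n)$ of the marginal of a point in some $\operatorname{conv}\Pi^\sigma_{\mathcal S}$.

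**Step 1: No change of tree gains much.** At any node with $l(c)<D$, for $n\ge2$ and $0\le t\le t'\le n$,
$$\tau_{t'}\ge n^{-2}\,\tau_t\max\{P_{t'}/P_t,\;Q_{t'}/Q_t\}.\tag{10}$$
To see this, suppose $t<t'$. Each weight carried into time $t+1$ is at least $\tau_t/n$: its share is $\frac12$ if the node has not been visited, and at least $1/(j+1)$ if the last visit was at time $j\le t$. Later exchanges reduce it by a factor of at most $e^{H^c_n}\le n$.

By (4) and (1), $R^c_t\le O(\ln n)$ for all $t\le n$. Applying (4) along the path from the root to $c$ then gives $R^\epsilon_n\le R^c_n+O(\ln n)$. Hence
$$R^c_n\ge-O(\ln n)\qquad\text{for all }c\in\mathcal S\cup\tilde{\mathcal S}.\tag{11}$$

For a leaf $s$, (10) and (1) give $R^s_n\le R^s_t+O(\ln n)$. If $l(s)=D$, this follows from (1) alone. Thus $|R^s_t|=O(\ln n)$ for all $t\le n$. Applying (4) at all nodes under $s$ gives $R^s_t\le-U^s_t+O(\ln n)$, and so
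$$U^s_t=O(\ln n)\qquad(t\le n).\tag{12}$$

At a fork $c$, the bound on $|R^s_t|$ shows that $\ln(P_t/Q_t)=-G^c_t+O(\ln n)$. Apply (10) with $Q$ on $(0,t]$, with $P$ on $(t,t']$ and with $Q$ on $(t',n]$. The result is $R^c_n\le G^c_{t'}-G^c_t+O(\ln n)$. By (11),
$$G^c_t\le G^c_{t'}+O(\ln n)\qquad(t\le t'\le n).\tag{13}$$

**Step 2: The constraints nearly hold.** Choose $\sigma$ so that $\sigma_c\Delta_c(\nu_n)\ge0$ at every fork. Suppose that $\sigma_c\Delta_c(\nu_t)<0$. Then, for some $t'\in(t,n]$, the function $\Delta_c$ vanishes at a point of the segment from $N_{t'-1}$ to $N_{t'}$.

As a function of real counts, $G^c$ is a signed sum of nine terms of the form $y\ln y$, and it vanishes wherever $\Delta_c$ does. Each term changes by $O(\ln n)$ along the segment. So $G^c_{t'}=O(\ln n)$, and (13) gives $G^c_t=O(\ln n)$.

The quantities $G^c_t/N_t(c)$ and $U^s_t/N_t(s)$ are empirical mutual informations. Pinsker's inequality, applied to one cell of the relevant table, gives
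$$G^c_t\ge2t\,\Delta_c(\nu_t)^2,\qquad U^s_t\ge2t\,[\nu_t(w,1)\nu_t(s)-\nu_t(s,1)\nu_t(w)]^2\quad(w\succeq s).$$
These inequalities are trivial if the table is empty. Also, $\nu_t$ satisfies each flow equation to within $1/t$. With (12), this shows that $\nu_t$ violates each constraint defining $\Pi^\sigma_{\mathcal S}$ by at most $O(\sqrt{(\ln n)/t})$.

We use the Łojasiewicz inequality [Bochnak et al., 1998, Corollary 2.6.7]. It says that if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^m\le C|f|$ for some integer $m\ge1$ and constant $C$. On the probability simplex, let $f$ be the largest constraint violation and $g$ the distance to $\Pi^\sigma_{\mathcal S}$. We obtain $\chi>0$ and points $\mu_t\in\Pi^\sigma_{\mathcal S}$ with
$$\|\nu_t-\mu_t\|=O\big(\min\{1,((\ln n)/t)^\chi\}\big).\tag{14}$$

**Step 3: Averaging.** Summation by parts gives
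$$\sum_{t\le n}\beta^c_t=\nu_n(c)+\sum_{t<n}\frac{\nu_t(c)}{t+1}.\tag{15}$$
The left side is $H^c_n+O(1)$. By (14), replacing each $\nu_t$ by $\mu_t$ changes the right side by $O(\ln\ln n)$, as one sees by splitting the sum at $t=\ln n$. Finally, $\sum_{t<n}1/(t+1)=\ln n+O(1)$. So $\hat p_n$ is within $O(\ln\ln n/\ln n)$ of the marginal of a convex combination of the $\mu_t$. ∎

## Appendix D. Asymptotics of the Switch

The lower bounds use two lemmas. The first shows when Lemma 1 is tight, and the second shows when (4) is tight. Write $f_t\simeq g_t$ if $f_t-g_t=C+O(t^{-\chi})$ for some constant $C$ and some $\chi>0$.

**Lemma 2.** *Suppose that $\beta_t=O(1/t)$, that $H_t=\eta\ln t+O(1)$ with $\eta>0$, and that $\ln(Q_t/P_t)\simeq-\rho H_t$ with $\rho\ge0$. Then $\ln(P_t/\tau_t)\simeq\varphi(\rho,1)H_t$.*

*Proof.* Write $\ln(Q_t/P_t)=C-\rho H_t+\varepsilon_t$, where $\varepsilon_t=O(t^{-\chi})$ and $0<\chi\le1$. Let $\lambda:=\varphi(\rho,1)<1$, and define the positive vector
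$$y_t:=\frac{e^{\lambda H_t}}{P_t}\,\big(A_t,\;e^{-\varepsilon_t}B_t\big).$$
In these coordinates, (3) reads
$$y^{(1)}_{t+1}=(1+\beta_t)^{\lambda-1}\big(y^{(1)}_t+\beta_te^{\varepsilon_t}y^{(2)}_t\big),\qquad y^{(2)}_{t+1}=(1+\beta_t)^{\lambda-1-\rho}\big(y^{(2)}_t+\beta_te^{-\varepsilon_t}y^{(1)}_t\big).$$
Therefore
$$y_{t+1}=\big(I-\beta_tK+O(t^{-1-\chi})\big)y_t,\qquad K:=\begin{pmatrix}1-\lambda&-1\\-1&1+\rho-\lambda\end{pmatrix}.$$
By (5), the symmetric matrix $K$ has eigenvalues $0$ and $\omega:=\sqrt{\rho^2+4}$. Its kernel is spanned by the positive vector $v=(1,1-\lambda)$.

Positivity gives $\|y_t\|=O(v\cdot y_t)$. Hence $v\cdot y_{t+1}=(1+O(t^{-1-\chi}))\,v\cdot y_t$. So $v\cdot y_t$ converges to a positive limit with error $O(t^{-\chi})$, and $y_t$ is bounded.

The component $\zeta_t$ of $y_t$ orthogonal to $v$ satisfies $\zeta_{t+1}=(1+\beta_t)^{-\omega}\zeta_t+O(t^{-1-\chi})$. It follows that
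$$|\zeta_t|=O\Big(\sum_{j\le t}j^{-1-\chi}(j/t)^{\eta\omega}\Big),$$
which decays as a power of $t$. Thus $e^{\lambda H_t}\tau_t/P_t=y^{(1)}_t+e^{\varepsilon_t}y^{(2)}_t$ converges to a positive limit at a polynomial rate. ∎

For an internal node $c$, define
$$J^c_t:=\ln\mathrm{KT}^c_t-\sum_{s\in\mathcal S,\,s\succeq c}\ln\mathrm{CTS}^s_t.$$

**Lemma 3.** *Fix an infinite sequence on which $\beta^c_t=O(1/t)$ for all $c$. Suppose that for each $c\in\tilde{\mathcal S}$ and $\varepsilon\in(0,\frac12]$ there are $\delta>0$ and positive numbers $Y_t$ with*
$$\sum_tt^{-1-\varepsilon}Y_t<\infty,\qquad\exp(J^c_n-J^c_t)\le Y_t\,e^{-\delta(n-t)}\quad(1\le t\le n).\tag{16}$$
*Then*
$$\ln\mathrm{CTS}^\epsilon_n=\sum_{s\in\mathcal S}\ln\mathrm{CTS}^s_n-\sum_{c\in\tilde{\mathcal S}}H^c_n+o(\ln n).$$

*Proof.* For $c\in\mathcal S\cup\tilde{\mathcal S}$, let
$$V^c_n:=\ln\mathrm{CTS}^c_n-\sum_{s\in\mathcal S,\,s\succeq c}\ln\mathrm{CTS}^s_n+\sum_{c'\in\tilde{\mathcal S},\,c'\succeq c}(H^{c'}_n+\ln2).$$
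We show that $0\le V^c_n=o(\ln n)$, by induction from the leaves, where $V^c_n=0$.

At an internal node put $r_t:=A_t/B_t$ and $Z_t:=\ln(P_t/Q_t)$. By (3), $B_n=\frac12Q_ne^{-H_n}\prod_{t<n}(1+\beta_tr_t)$. Hence
$$V^c_n=V^{0c}_n+V^{1c}_n+\ln(1+r_n)+\sum_{t<n}\ln(1+\beta_tr_t)\ge0.\tag{17}$$
Equation (3) also gives $r_{t+1}\le e^{Z_{t+1}-Z_t}(r_t+\beta_t)$, so
$$r_n\le r_1e^{Z_n-Z_1}+\sum_{t<n}\beta_te^{Z_n-Z_t}.$$

Now $Z_t$ equals $J^c_t-V^{0c}_t-V^{1c}_t$ plus the sum of $H^{c'}_t+\ln2$ over the internal nodes $c'$ strictly under $c$. Each $H^{c'}_n-H^{c'}_t$ is $O(\ln(2+n-t))$. The induction hypothesis and (16) therefore give
$$e^{Z_n-Z_t}=O\big(t^\varepsilon Y_te^{-\delta(n-t)/2}\big),\qquad r_n=O\Big(\sum_{t\le n}t^{\varepsilon-1}Y_te^{-\delta(n-t)/2}\Big).$$

Since $Y_t=O(t^{1+\varepsilon})$, we have $r_n=O(n^{2\varepsilon})$. As $\varepsilon$ is arbitrary, $\ln(1+r_n)=o(\ln n)$. Moreover, $\sum_nr_n/n=O(\sum_tt^{\varepsilon-2}Y_t)$ is finite, so the last sum in (17) is bounded. ∎

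## Appendix E. Proof of the Lower Bound in Theorem 3

Fix an orientation $\sigma$ that attains $\kappa_D(\mathcal S)$. Let
$$\Theta^\sigma:=\{\theta\in(0,1)^{\mathcal S}:\sigma_c(\theta_{1c}-\theta_{0c})>0\text{ at every fork}\}.$$
This set is open, convex and nonempty. We first show that its parameters suffice.

**Lemma 4.** *The convex hull of $\{\mu^\theta:\theta\in\Theta^\sigma\}$ is dense in $\operatorname{conv}\Pi^\sigma_{\mathcal S}$.*

*Proof.* Let $\mu\in\Pi^\sigma_{\mathcal S}$ be stationary for a parameter $\theta$. View the source as a Markov chain on the contexts $w$. Then $\mu$ is a convex combination, with positive coefficients, of stationary flows supported on single recurrent classes. These flows lie in $\Pi^\sigma_{\mathcal S}$, by the formula $\Delta_c(\mu)=\mu(0c)\mu(1c)(\theta_{1c}-\theta_{0c})$. So we may assume that $\mu$ is supported on one class.

For each leaf $s$, put $\theta'_s:=\mu(v,1)/\mu(v)$, where $v$ is the longest suffix of $s$ with $\mu(v)>0$. The transitions out of the support of $\mu$ are unchanged, so $\mu$ is stationary for $\theta'$. If a child of a fork has mass zero, both children receive the same parameter. Hence $\theta'$ lies in the closure of $\Theta^\sigma$.

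We claim that under $\theta'$ every state leads to the support of $\mu$. Suppose $\mu(w)=0$. Let $v$ be the longest suffix of $w$ with $\mu(v)>0$, and choose $a$ with $\mu(v,a)>0$. Let $s$ be the leaf with $w\succeq s$. If $s$ is a suffix of $v$, then $\mu(s,a)>0$. Otherwise $v$ is the suffix used to define $\theta'_s$. In both cases $a$ has positive probability under $\theta'_s$. The flow equations give $\mu(va)=\mu(v,a)>0$, so the next state has a longer suffix of positive mass. At most $D$ such steps reach the support.

Thus $\mu$ is the only stationary flow for $\theta'$. As parameters in $\Theta^\sigma$ tend to $\theta'$, every limit point of their flows is stationary for $\theta'$, and so equals $\mu$. ∎

Fix $\varepsilon>0$. We construct one infinite sequence on which
$$\liminf_{n\to\infty}\frac{R^\epsilon_n}{\ln n}\ge\frac{|\mathcal S|}2+\kappa_D(\mathcal S)-\varepsilon.$$
Constants may depend on the construction. We write $u=\ln t$. A node $c$ is called *lower* if it is under a leaf and $l(c)<D$.

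**Step 1: A slow loop.** Take a smooth periodic curve $\theta(u)$ in $\Theta^\sigma$. Put $p_u(c):=\mu^{\theta(u)}(c)$, and let $\bar p$ be its average over a period. By Lemma 4 we can arrange that
$$F_{\mathcal S}(\bar p)\ge\kappa_D(\mathcal S)-\varepsilon.$$
To do so, let the curve rest at finitely many parameters for suitable fractions of the period, and move between them during a small remaining fraction.

For an internal node $c$ and a positive array $\mu$, let
$$I_c(\mu):=\sum_{s\in\mathcal S,\,s\succeq c}\ \sum_a\mu(s,a)\ln\frac{\mu(s,a)\,\mu(c)}{\mu(s)\,\mu(c,a)}.$$
This function is smooth and homogeneous of degree one. There is a fork under $c$, so $I_c(\mu^\theta)>0$ on $\Theta^\sigma$.

Slowing the curve down changes neither its range nor $\bar p$. By compactness we may therefore assume that, for some $\delta>0$,
$$f(\mu^{\theta(u)})+\frac d{du}f(\mu^{\theta(u)})\ge3\delta\tag{18}$$
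for all $u$, whenever $f$ is a coordinate function $\mu\mapsto\mu(w,a)$ or one of the $I_c$.

**Step 2: A perturbation.** We perturb the parameters by $O(t^{-1/2})$ so that Lemma 2 will apply at every lower node. For every context, put $\bar\lambda_c:=\lambda_c(\bar p)$ and
$$T_c(u):=\frac1{\bar p(c)}\Big(p_u(c)+\int_0^up_{u'}(c)\,du'\Big).$$
Then $T_c(u)-u$ is periodic. For a lower node, put
$$b_c:=\tfrac12+\bar\lambda_{0c}+\bar\lambda_{1c},\qquad m_c(u):=p_u(0c)\,p_u(1c)/p_u(c),$$
$$g_c(u):=C_0+\tfrac12u+\tfrac12\ln m_c(u)+\bar\lambda_{0c}T_{0c}(u)+\bar\lambda_{1c}T_{1c}(u)-b_cT_c(u).\tag{19}$$
The linear terms cancel, so $g_c$ is smooth and periodic. Choose $C_0$ so that every $g_c$ is positive.

Let $\psi_c(u,w)$ equal $p_u(0c)/p_u(c)$ if $w\succeq1c$, equal $-p_u(1c)/p_u(c)$ if $w\succeq0c$, and equal zero otherwise. Its $p_u$-weighted mean is zero. For a lower node $c$ under the leaf $s$, define
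$$h_c(u):=\sqrt{\frac{2\theta_s(u)(1-\theta_s(u))\,g_c(u)}{m_c(u)}},\qquad\text{and let}\qquad z_w(u):=\sum_{c\text{ lower}}h_c(u)\,\psi_c(u,w).$$
Let $\bar z_c$ be the $p_u$-weighted mean of $z_w$ over $w\succeq c$. Then $\bar z_{1c}-\bar z_{0c}=h_c$ at each lower node. Indeed, the terms of proper ancestors of $c$ are constant under $c$, those of proper descendants have mean zero, and those of unrelated nodes vanish.

For large real $t$, consider the order $D$ Markov chain with parameters
$$\vartheta_w(t):=\theta_s(u)+t^{-1/2}z_w(u)\qquad(w\succeq s\in\mathcal S).$$
Put $M(t):=t\,\mu^{\vartheta(t)}$. The stationary flow is a smooth function of parameters in $(0,1)$, and $t\,d\vartheta_w/dt=d\theta_s/du+O(t^{-1/2})$. So $M$ is Lipschitz. By (18) and homogeneity, for large $t$ and the same functions $f$,
$$\frac d{dt}f(M(t))\ge2\delta.\tag{20}$$

**Step 3: The sequence.** We claim that some infinite sequence satisfies
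$$N_t=M(t)+O(1).\tag{21}$$
We use the classical link between Markov types and Euler circuits (see Jacquet and Szpankowski [2004]). Regard $(w,a)$ as an edge from $w$ to the last $D$ symbols of $wa$. This graph is strongly connected, and $M(t)$ is a circulation on it.

The integer circulations form a lattice that spans the real ones. So every real circulation is within some fixed distance $C_1$ of an integer one, in the maximum norm. By (20), we can choose an integer $k$ such that every coordinate of $M(k)$, and of each $M((j+1)k)-M(jk)$ with $j\ge1$, exceeds $2C_1$. Let $M_j$ be an integer circulation within $C_1$ of $M(jk)$, and let $M_0:=0$.

Each difference $M_{j+1}-M_j$ is a positive integer circulation of bounded size. By Euler's theorem, it is the vector of edge counts of a closed walk from $x_{1-D:0}$. Concatenate these walks. The first $j$ of them have total length $jk+O(1)$, which proves (21).

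On this sequence $\nu_t(c)=p_u(c)+O(t^{-1/2})$. Since $H^c_t\simeq\sum_{j\le t}\beta^c_j$, equations (15) and (2) give
$$H^c_t\simeq\bar p(c)\,T_c(u),\qquad\ln\frac{\mathrm{ML}^c_t}{\mathrm{KT}^c_t}\simeq\tfrac12u+\tfrac12\ln p_u(c).\tag{22}$$

**Step 4: Lower nodes.** For $c$ under a leaf $s$, (21) shows that the frequency of ones in context $c$ is
$$\hat\theta_c=\theta_s(u)+t^{-1/2}\bar z_c(u)+O(1/t).$$
At a lower node, $G^c_t=\sum_aN_t(ac)\,\mathrm{KL}(\hat\theta_{ac}\|\hat\theta_c)$, where KL is the Bernoulli relative entropy. Expanding to second order,
$$G^c_t=\frac{N_t(0c)N_t(1c)}{N_t(c)}\cdot\frac{(\hat\theta_{1c}-\hat\theta_{0c})^2}{2\hat\theta_c(1-\hat\theta_c)}+O(t^{-1/2})=g_c(u)+O(t^{-1/2}).\tag{23}$$

We now show by induction that, for every $c$ under a leaf,
$$\ln(\mathrm{KT}^c_t/\mathrm{CTS}^c_t)\simeq\bar\lambda_cT_c(u).\tag{24}$$
Both sides vanish at depth $D$. At a lower node, (22), (23), the induction hypothesis and (19) give
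$$\ln\frac{Q_t}{P_t}\simeq g_c-\tfrac12u-\tfrac12\ln m_c-\bar\lambda_{0c}T_{0c}-\bar\lambda_{1c}T_{1c}\simeq-b_cT_c\simeq-\frac{b_c}{\bar p(c)}H^c_t.$$
Lemma 2 applies with $\eta=\bar p(c)$ and $\rho=b_c/\bar p(c)$. Since $\bar p(c)\varphi(\rho,1)=\bar\lambda_c$, it yields (24).

**Step 5: Internal nodes.** By (22) and (24), at each internal node there is a constant $C_2$ with
$$J^c_t=-I_c(N_t)+C_2\ln t+O(1).$$
The gradient of $I_c$ is homogeneous of degree zero, and $M(t)/t$ stays in a compact set of positive arrays. So $I_c(N_t)=I_c(M(t))+O(1)$. By (20), for $1\le t\le n$,
$$J^c_n-J^c_t\le-2\delta(n-t)+C_2\ln(n/t)+O(1)\le-\delta(n-t)+O(1).$$

Thus (16) holds with constant $Y_t$. Lemma 3, (22) and (24) give
$$R^\epsilon_n=\Big(\frac{|\mathcal S|}2+\sum_{s\in\mathcal S}\bar\lambda_s+\sum_{c\in\tilde{\mathcal S}}\bar p(c)+o(1)\Big)\ln n=\Big(\frac{|\mathcal S|}2+F_{\mathcal S}(\bar p)+o(1)\Big)\ln n.$$
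We have $R^*_n(\mathcal S)\ge R^\epsilon_n\log e$, and $\varepsilon$ was arbitrary. This proves the lower bound. ∎

## Appendix F. Proof of Theorem 4

By the ergodic theorem, $\nu_t\to\mu^\theta$ almost surely. By (15), $\hat p_n(c)\to\mu^\theta(c)$. The upper bound now follows from Theorem 2. For the lower bound we may assume that the entries of $\theta$ are distinct and lie in $(0,1)$.

**Internal Nodes.** We verify (16). By (3), each prediction made by $\mathrm{CTS}^s$ is a convex combination of KT predictions at nodes under $s$, with weights that depend only on the past. The probabilities that these predictions give to a 1 all converge to $\theta_s$. Hence, almost surely, $J^c_t-J^c_{t-1}=\xi_t+o(1)$, where
$$\xi_t:=\mathbb I[c\text{ is visited at time }t]\;\ln\frac{\mu^\theta(c,x_t)/\mu^\theta(c)}{\Pr(x_t\mid x_{<t},\mathcal S,\theta)}.$$

Given $\varepsilon$, choose $\rho$ with $1/(1+\varepsilon)<\rho<1$. Jensen's inequality gives $\mathbb E[e^{\rho\xi_t}\mid x_{<t}]\le1$. The inequality is strict when the visited leaf $s$ is under $c$ and $\theta_s\ne\mu^\theta(c,1)/\mu^\theta(c)$. Such a leaf exists, and it can be reached from any state in exactly $D$ steps.

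There are finitely many states. So over any $D+1$ consecutive steps, the conditional expectation of $\exp(\rho\sum\xi_j)$ is at most some fixed number below 1. Thus there are $C$ and $\delta>0$ with
$$\mathbb E\exp\big(\rho(\xi_{t+1}+\dots+\xi_{t+k})\big)\le Ce^{-3\rho\delta k}\qquad\text{for all }t,k.$$

Put $Y_t:=\sup_{k\ge0}\exp(\xi_{t+1}+\dots+\xi_{t+k}+2\delta k)$. Bounding the supremum in $Y_t^\rho$ by a sum shows that $\mathbb EY_t^\rho$ is bounded in $t$. Therefore
$$\mathbb E\Big(\sum_tt^{-1-\varepsilon}Y_t\Big)^\rho\le\sum_tt^{-\rho(1+\varepsilon)}\,\mathbb EY_t^\rho<\infty.$$
The $o(1)$ errors over $(t,n]$ sum to at most $C'+\delta(n-t)$, where $C'$ is almost surely finite and does not depend on $t$ or $n$. So (16) holds almost surely, with $e^{C'}Y_t$ in place of $Y_t$. Countably many values of $\varepsilon$ suffice, and Lemma 3 gives
$$\ln\mathrm{CTS}^\epsilon_n=\sum_s\ln\mathrm{CTS}^s_n-\big(\ell_{\mathcal S}(\mu^\theta)+o(1)\big)\ln n.\tag{25}$$

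**Leaves.** Both $\prod_s\mathrm{CTS}^s_n$ and $\prod_s\mathrm{KT}^s_n$ are sequential probability assignments. Their ratio is a nonnegative martingale under the second, and is therefore almost surely bounded. The second assignment is a mixture of the sources $(\mathcal S,\theta)$ under a positive prior density. So for Lebesgue almost every $\theta$, the ratio is almost surely bounded under $(\mathcal S,\theta)$. With (2), this gives
$$\sum_s\ln\mathrm{CTS}^s_n\le\sum_s\ln\mathrm{ML}^s_n-\frac{|\mathcal S|}2\ln n+O(1).$$

The symbols seen at each leaf are independent and identically distributed. By the law of the iterated logarithm, almost surely
$$\sum_s\ln\mathrm{ML}^s_n=\ln\Pr(x_{1:n}\mid\mathcal S,\theta)+O(\ln\ln n).$$
Combining the last two displays with (25) completes the proof. ∎

## Appendix G. Proof of Theorem 5

With the per-context rate, $H^c_n=\ln(N_{n-1}(c)+1)\le\ln n$ and $\sum_t(\beta^c_t)^2\le\pi^2/6$.

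**Upper Bound.** We show by induction from depth $D$ that
$$\log(\mathrm{ML}^c_n/\mathrm{CTS}^c_n)\le\big(\tfrac12+f_{D-l(c)}\big)\log n+O(1).$$
The base case is (1). The inductive step is Lemma 1, with $L=\gamma(n)-\log\mathrm{ML}^c_n$ and $b=(\frac12+2f_{D-l(c)-1})\log n+O(1)$. Sum this bound over the leaves. By (4), each of the $|\mathcal S|-1$ internal nodes adds at most $\log n+1$.

**Lower Bound.** Use the sequence of Appendix E, with a constant curve $\theta(u)\in\Theta^\sigma$ and with $z=0$. On this sequence $\beta^c_t=O(1/t)$, $H^c_t\simeq\ln t$ and $\ln(\mathrm{ML}^c_t/\mathrm{KT}^c_t)\simeq\frac12\ln t$ at every node. Also $G^c_t=O(1/t)$ at every lower node.

Induction from depth $D$, using Lemma 2 with $\rho=\frac12+2f_{D-l(c)-1}$, gives
$$\ln(\mathrm{KT}^c_t/\mathrm{CTS}^c_t)\simeq f_{D-l(c)}\ln t$$
for every $c$ under a leaf. Condition (16) follows as in Step 5 of Appendix E. By Lemma 3, the internal nodes add $(|\mathcal S|-1+o(1))\ln n$, which matches the upper bound. ∎
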